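# When One Predecessor Is Best: Minimum Time Headway and a Look-Ahead Paradox for an Observer-based Platoon Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many predecessors a vehicle should listen to under the observer-based controller of Jiang, Abolfazli and Charalambous. The platoon is homogeneous and delay-free, and all links have the same observer gain. First, we derive a lower bound on the string stable time headway that depends on neither this gain nor the number of predecessors. For the original tuning, with a triple pole at $-b$ and engine time constant $\tau$, one predecessor attains the bound whenever $1\le b\tau\le150$. Next, we show that extra links can do harm that no choice of headway or observer gain repairs. For all sufficiently large $b$, one predecessor allows the headway $1/(3b)$, whereas two to nine predecessors make the platoon exponentially string unstable for every headway and observer gain. Finally, for sufficiently high gains in a two-parameter extension of the tuning, one is the only number of predecessors that works. The gain thresholds in these two results are not computed. Two examples give an exact minimum headway and a design that passes the original string stability test but is string unstable.

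## I. Introduction

A platoon is string stable if a maneuver of the leader does not build up along the string. Under the constant time headway spacing (CTHS) policy, a shorter headway increases road capacity but makes this property harder to obtain. A standard remedy is the multiple-predecessor-following (MPF) topology, in which each vehicle listens to $r$ vehicles ahead.

The known headway guarantees for MPF with equal link gains improve with $r$. Darbha et al. [2] obtain $4\tau_0/((1+r)(1+rk_a))$, where $\tau_0$ bounds the actuation lag and $k_a$ is an acceleration gain. Ma et al. [3] extend this bound to actuation delays. Bian et al. [4] obtain a decreasing bound for a different control law, and Abolfazli et al. [5] include communication delays.

Two lines of work call for caution. Ge and Orosz [6] found that acceleration links in mixed traffic should be used selectively. Closest to our work, Tordeux et al. [7] derived stability conditions for second-order flow models on a ring and found numerically that the critical relaxation time can be non-monotonic in $r$. In their models, a small enough relaxation time restores stability.

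Jiang, Abolfazli and Charalambous [1] adopt MPF in order to reduce the headway. Their controller has an unusual feature. Each follower runs an observer of its error relative to the leader, and the MPF coupling involves only the resulting estimates of the leader's *acceleration*. They search for a small headway with $r=3$. In this work, we ask which $r$ is best once the headway and the observer gain may be retuned for each $r$. For a homogeneous, delay-free platoon, our contributions are as follows.

- We find the exact minimum headway over all $r$ and all observer gains, for the tuning of [1] with $1\le b\tau\le150$. It is attained at $r=1$ (Theorem 1).
- For that tuning and sufficiently large $b$, the platoon can be made string stable with $r=1$ but not with $2\le r\le9$ (Theorem 2).
- We show that there are feedback gains for which it can be made string stable with $r=1$, but with no $r\ge2$ and not without the coupling (Theorem 3). As in [1], all links have the same gain.

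We know of no earlier result in which every longer look-ahead destroys string stability for all headways and all coupling gains. That high gains allow arbitrarily short headways with one predecessor is known for other controllers [2, Remark 3], [8], [9].

Secs. II and III give the notation and the problem. Sec. IV analyzes error propagation, Sec. V states the main results, and Sec. VI gives examples. Sec. VII concludes, and the proofs are in the appendices.

## II. Notation

We write $j=\sqrt{-1}$, $c^*$ for the conjugate of $c$, and $\|G\|_\infty=\sup_\omega|G(j\omega)|$ for a stable transfer function $G$. A polynomial is Hurwitz if all its zeros have negative real part. *Hurwitz's theorem* is the fact that a locally uniform limit of zero-free analytic functions on a domain is either zero-free or identically zero.

## III. Problem formulation

### A. Vehicle dynamics and spacing policy

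The leader $i=0$ and the followers $i\ge1$ obey
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i,$$
with $\tau>0$ fixed. The spacing error is $\bar e_i=p_i-p_{i-1}+hv_i+D$, where $h>0$ is the headway and $D$ the standstill gap.

### B. Observer-based controller

Follower $i$ listens to $r_i=\min\{i,r\}$ predecessors. The controller of [1] is $u_i=-k_1\hat p_i-k_2\hat v_i-k_3\hat a_i$, where $\dot{\hat p}_i=\hat v_i$, $\dot{\hat v}_i=\hat a_i$ and
$$\begin{aligned}\tau\dot{\hat a}_i+\hat a_i={}&u_i+k_1(p_i-p_{i-1}+hv_{i-1}+D-\hat p_i)\\&+k_2(v_i-v_{i-1}-\hat v_i)+k_3(a_i-a_{i-1}-\hat a_i)\\&+\bar\alpha\sum_{l=1}^{r_i}\big[(a_i-\hat a_i)-(a_{i-l}-\hat a_{i-l})\big].\end{aligned}\tag{1}$$
Here $\hat a_0=0$, $\alpha\ge0$ is the observer gain, and $\bar\alpha=\alpha/\tau$. The signal $a_i-\hat a_i$ is vehicle $i$'s estimate of $a_0$. With $T_3,T_4$ as in [1], define
$$T_3=\tau s^3+s^2,\qquad T_4=k_1+k_2s+k_3s^2,\qquad Q=T_3+T_4.$$

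**Assumption 1.** $k_1,k_2>0$, $k_3\ge0$ and $k_2(1+k_3)>\tau k_1$.

This assumption is in force throughout. It makes $Q+cs^2$ Hurwitz for every $c\ge0$.

### C. Control objective

The platoon starts in steady motion, and the leader applies an input $u_0$. Let $\Psi_i$ be the transfer function from $u_0$ to $\bar e_i$. In the spirit of [10], we call the platoon

- *string stable* if $\sup_i\|\Psi_i\|_\infty<\infty$;
- *strictly string stable* if $|\Psi_i(j\omega)|\le|\Psi_{i-1}(j\omega)|$ for all $\omega$ and all $i\ge3$;
- *exponentially string unstable* if $\limsup_i\|\Psi_i\|_\infty^{1/i}>1$.

The second property implies the first. It starts at $i=3$ because the leader has no observer, so the first follower responds differently from the others.

## IV. Error propagation under the distributed observer

### A. The exact recursion

Let $P_i,\hat P_i$ be the Laplace transforms of the deviations of $p_i,\hat p_i$ from steady motion. For $i\ge1$ we have $T_3P_i=-T_4\hat P_i$, and (1) gives
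$$(Q+T_4)\hat P_i=T_4P_i-(T_4-k_1hs)P_{i-1}+\bar\alpha s^2\sum_{l=1}^{r_i}\big[(P_i-\hat P_i)-(P_{i-l}-\hat P_{i-l})\big].$$
The characteristic polynomial of follower $i$ is $Q(Q+r_i\bar\alpha s^2)$, so every finite platoon is internally stable. Define
$$\Phi_i=\frac{P_i}{P_0},\qquad G=\frac{T_4(T_4-k_1hs)}{Q^2},\qquad M=\frac{\bar\alpha s^2}{Q}.$$
Using $P_i-\hat P_i=QP_i/T_4$ for $i\ge1$ and $\hat P_0=0$, we obtain
$$\Phi_i-G\Phi_{i-1}+M\sum_{l=1}^{r_i}(\Phi_i-\Phi_{i-l})=\begin{cases}-MT_3/Q,&i\le r,\\0,&i>r.\end{cases}\tag{2}$$
By induction, $\Phi_i$ is stable and proper, and $\Phi_i=1-ihs+O(s^2)$. Hence
$$\Psi_i=\frac{(1+hs)\Phi_i-\Phi_{i-1}}{T_3}\tag{3}$$
is stable and proper as well. We associate with (2) the polynomial in $z$
$$F(z,s)=1-Gz+M\sum_{l=1}^r(1-z^l).$$

### B. Necessary conditions

**Lemma 1.** *Unless the platoon is exponentially string unstable,*
$$F(z,s)\ne0\quad\text{whenever }|z|<1,\ \operatorname{Re}s\ge0.\tag{R}$$

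*Proof.* See Appendix A.

Root conditions of this kind are standard; see [2]. The lemma adds that the leader alone excites any unstable mode, so that no cancellation can hide it.

**Lemma 2.** *Condition (R) implies the following.*

*(a)* $k_1h^2-2k_2h+4\le0$.

*(b) If $r\ge2$, then* $k_1\bar\alpha^2\le k_2^2(1+k_3+r\bar\alpha)$.

*(c) For $\operatorname{Re}s>0$, we have $G(s)\ne1$ and*
$$\operatorname{Re}\frac{1+\frac12r(r+1)M}{1-G}\ge1-\frac r2.$$

*Proof.* See Appendix B.

### C. A sufficient condition for one predecessor

**Lemma 3.** *Let $Y=Q(1-G)/s^2$. Suppose that $k_1h^2-2k_2h+4\le0$ and $Y_0:=\inf_{\omega>0}\operatorname{Re}Y(j\omega)>0$. Then the platoon with $r=1$ is strictly string stable whenever*
$$\bar\alpha\ge\tau k_2(1+\|G\|_\infty)/Y_0.\tag{4}$$

*Proof.* See Appendix C.

**Remark 1.** Lemmas 2(b) and 3 explain the results below. With one predecessor, a large observer gain can repair a string unstable loop. It creates a lightly damped resonance in $1/(1+M)$, but the numerator of the propagation factor $(G+M)/(1+M)$ nearly cancels it. With $r\ge2$, the farthest predecessor enters through $M/(1+rM)$, where no such cancellation occurs. This caps the observer gain, possibly below the value needed for the repair.

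## V. String stability and the number of predecessors

### A. Controller parameters

We consider the gains
$$k_1=\mu b^3\tau,\qquad k_2=3\mu b^2\tau,\qquad k_3=3\mu b\tau-1,\tag{5}$$
with $\mu\ge1$ and $b\tau\ge1/3$. They satisfy Assumption 1. The case $\mu=1$ is the triple-pole tuning of [1].

For these gains we use the scaled variables
$$\sigma=\frac sb,\qquad \epsilon=\frac1\mu,\qquad \delta=\frac1{b\tau},\qquad \eta=\mu bh,\qquad \gamma=\frac{\bar\alpha}{\mu b\tau}.$$
Then $Q=k_1q$, $T_3=k_1\epsilon d$ and $T_4=k_1g$, where
$$q_0=1+3\sigma+3\sigma^2,\quad q=q_0+\epsilon\sigma^3,\quad d=\sigma^2(\sigma+\delta),\quad g=q_0-\epsilon\delta\sigma^2.$$
Moreover, $M=\gamma\sigma^2/q$ and $1-G=\epsilon y/q$, where
$$y=d+(d+\eta\sigma)\frac gq,\qquad qy=\epsilon d^2+(2d+\eta\sigma)g.\tag{6}$$
The inequalities of Lemma 2(a) and (b) become, respectively,
$$\epsilon\eta^2-6\eta+4\delta\le0,\qquad \gamma^2\le9(3+r\gamma).\tag{7}$$

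### B. Time headway minimization

**Theorem 1.** *(i) For any gains satisfying Assumption 1, any $r\ge1$ and any $\alpha\ge0$, string stability requires $k_2^2\ge4k_1$ and*
$$h\ge h_{\min}:=\frac{k_2-\sqrt{k_2^2-4k_1}}{k_1}.$$

*(ii) For the gains (5) with $\mu=1$ and $1\le b\tau\le150$, the platoon with $r=1$ and*
$$h=h_{\min}=\frac1b\left(3-\sqrt{9-\frac4{b\tau}}\right)$$
*is strictly string stable for all sufficiently large $\alpha$. Hence $h_{\min}$ is the exact minimum over all $r$ and $\alpha$.*

*Proof.* See Appendix D.

**Remark 2.** The range in (ii) contains every value of $b$ simulated in [1]. The proof of (i) is unchanged if the $l$th link has its own gain $\alpha_l\ge0$. Thus, in this range, individually weighted links cannot improve on one predecessor either.

### C. When more predecessors destroy string stability

**Theorem 2.** *Consider the gains (5) with $\mu\ge1$ fixed.*

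*(i) If $b\tau\ge3$, the platoon with $r=1$ and $h=1/(3\mu b)$ is strictly string stable for all sufficiently large $\alpha$.*

*(ii) There is $b_0(\mu)$ such that, for $b\ge b_0(\mu)$ and $2\le r\le9\mu$, the platoon is exponentially string unstable for every $h>0$ and every $\alpha\ge0$.*

*Proof.* See Appendix E.

**Remark 3.** Consider minimizing $h$ over both design parameters $(b,\alpha)$ of [1]. For $r=1$ the infimum is zero. For $2\le r\le9$ it is positive, because string stability forces $b<b_0(1)$ and Lemma 2(a) gives $h>2/k_2=2/(3b^2\tau)$.

For large $\mu$, no longer look-ahead restores string stability.

**Theorem 3.** *There is $\mu_0$ with the following property. For each $\mu\ge\mu_0$ there is $b_1(\mu)$ such that, for the gains (5) with $b\ge b_1(\mu)$, the platoon is exponentially string unstable for every $r\ge2$, every $h>0$ and every $\alpha\ge0$.*

*Proof.* See Appendix F.

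The case $\alpha=0$ removes the coupling. Together with Theorem 2(i), this shows that such a platoon can be made string stable if and only if each observer is coupled to exactly one predecessor.

## VI. Examples

Both examples use $\tau=0.5$ s and $\mu=1$, as in [1]. We write $x=(\omega/b)^2$.

### A. The minimum headway for $b=10$

With $r=3$ and $\alpha$ fixed at $2\tau$, the search in [1] returns $b=10$ and $h=0.112$ s. For this $b$, Theorem 1 gives
$$h_{\min}=(3-\sqrt{8.2})/10\approx0.01364\ \text{s}.$$
At this headway, identity (9) of Appendix D gives, with rounded coefficients,
$$|q|^2(\operatorname{Re}Y-2)=x(0.473-1.510x+13x^2)\ge0.$$
Also $|G|\le|g|^2/|q|^2=(1+3.4x+7.84x^2)/(1+x)^3\le5/3$. By (4), $r=1$ attains $h_{\min}$ for every $\alpha\ge50$. This is the limit of the ideal model, not a recommended road spacing.

### B. A single transfer function does not certify string stability

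Theorem 1 of [1] asserts string stability when $\|H\|_\infty\le1$, where
$$H=\frac{T_4(T_4-k_1hs+\bar\alpha s^2)}{Q(Q+r\bar\alpha s^2)}.$$
Its proof bounds the remaining propagation terms only at low frequency. One design accepted there is $r=3$, $\alpha=1$, $b=14$, $h=0.198$ s.

The design does pass the test. The denominator of $|H(j\omega)|^2$ minus its numerator, divided by $k_1^4$, is at least
$$7x+18x^2+x^3(50-50x+11.8x^2+x^3).$$
This is nonnegative, since $x^3\ge12x-16$ for $x\ge0$ and $34-38x+11.8x^2>0$.

However, (6) gives, with rounded coefficients,
$$qy/\sigma=\sigma^5+6\sigma^4+6.8367\sigma^3+10.7771\sigma^2+8.6017\sigma+2.772.$$
The first column of the Routh array is approximately $(1,\,6,\,5.04,\,1.09,\,-4.70,\,2.77)$, so $1-G$ has two zeros with positive real part. By Lemmas 1 and 2(c), this pair $(b,h)$ is exponentially string unstable for every $r$ and $\alpha$. The test is therefore not sufficient.

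## VII. Conclusions and Future Directions

### A. Conclusions

For the controller of [1], the headway has a lower bound that sharing acceleration estimates cannot move. Over a wide range of the original tuning, one predecessor already attains it. At sufficiently high gains, additional equally weighted links can rule out string stability at every headway.

### B. Future Directions

- The thresholds $b_0$, $b_1$ and $\mu_0$ come from compactness arguments. We have not computed them, and we do not claim that $r=2$ or $r=3$ is strictly worse than $r=1$ at the gains simulated in [1].
- For $\mu=1$ and large $b$, the case $r\ge10$ remains open.
- Delays and noise limit the usable observer gain and may change the best $r$.

## Appendix A: Proof of Lemma 1

Suppose that $\limsup_i\|\Psi_i\|_\infty^{1/i}\le1$, and let $\operatorname{Re}s\ge0$. By (3), the maximum principle and $|1+hs|\ge1$,
$$|\Phi_i(s)|\le1+|T_3(s)|\sum_{k\le i}\|\Psi_k\|_\infty.$$
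Hence $\sum_{i\ge0}\Phi_iz^i$ converges for $|z|<1$. By (2), $J:=F\sum_{i\ge0}\Phi_iz^i$ is a polynomial in $z$ over the field $\mathbb C(s)$. Every zero of $F$ with $|z|<1$ and $\operatorname{Re}s\ge0$ is a zero of $J$.

The polynomial $F$ is irreducible over $\mathbb C(s)$. If $r=1$ or $\alpha=0$, it has degree one. Otherwise its coefficients are $1+rM,\,-(G+M),\,-M,\dots,-M$. At $s=\infty$ the first equals one, the others vanish, and the last has a simple zero. Eisenstein's criterion therefore applies to the reversed polynomial, in the ring of proper rational functions with prime $1/s$.

If $F$ divided $J$, then $\Phi_i$ would vanish identically for large $i$, contradicting $\Phi_i(0)=1$. Thus $F$ and $J$ are coprime. By Bézout's identity, they have a common zero for only finitely many $s$.

Now suppose that (R) fails at $(z_0,s_0)$. Since $F(0,s_0)=1+rM(s_0)\ne0$, continuity of roots gives a zero with $|z|<1$ for every $s$ near $s_0$. This yields common zeros for infinitely many $s$, a contradiction. ∎

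## Appendix B: Proof of Lemma 2

(a) At $s=j\omega$, direct expansion gives
$$\begin{aligned}|T_4|^2&=|Q|^2+2k_1\omega^2+(2\tau k_2-2k_3-1)\omega^4-\tau^2\omega^6,\\|T_4-k_1hs|^2&=|T_4|^2+k_1(k_1h^2-2k_2h)\omega^2.\end{aligned}\tag{8}$$
Therefore
$$|G(j\omega)|^2=1+(k_1h^2-2k_2h+4)\omega^2/k_1+O(\omega^4).$$
Since $F(1,0)=0$ and $\partial_zF(1,0)=-1$, there is an analytic root $z(s)=1+O(s)$. It satisfies $Gz=1+M\sum_l(1-z^l)=1+O(s^3)$. Condition (R) gives $|z(j\omega)|\ge1$, so $|G(j\omega)|^2\le1+O(|\omega|^3)$. This proves (a).

(b) We may assume $\alpha>0$. For $s=j\omega\ne0$, the product of the roots of $F$ has modulus $|1+rM|/|M|$. Hence (R) gives $|Q+r\bar\alpha s^2|\ge\bar\alpha\omega^2$. Choose $\omega>0$ with $\omega^2=k_1/(1+k_3+r\bar\alpha)$. By Assumption 1, the left side equals $\omega(k_2-\tau\omega^2)\le\omega k_2$. Thus $\bar\alpha\omega\le k_2$, which is (b).

(c) Let $z\uparrow1$. By Hurwitz's theorem, $F(1,\cdot)=1-G\not\equiv0$ has no zero with $\operatorname{Re}s>0$. For such $s$, the polynomial $F$ has at most $r$ roots $z_k$, each with $|z_k|\ge1$ and $z_k\ne1$. Therefore
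$$-\operatorname{Re}\frac{G+\frac12r(r+1)M}{1-G}=\operatorname{Re}\frac{\partial_zF(1,s)}{F(1,s)}=\sum_k\operatorname{Re}\frac1{1-z_k}\le\frac r2.$$
This is equivalent to (c). ∎

## Appendix C: Proof of Lemma 3

For $r=1$, (2) and (3) give $\Psi_i=\frac{G+M}{1+M}\Psi_{i-1}$ for $i\ge3$. At $s=j\omega$ with $\omega>0$,
$$|Q|^2\big(|1+M|^2-|G+M|^2\big)=|Q|^2(1-|G|^2)+2\bar\alpha\omega^4\operatorname{Re}Y.$$
The arithmetic–geometric mean inequality, (8) and the hypothesis on $h$ give
$$|G||Q|^2\le|T_4|^2-2k_1\omega^2\le|Q|^2+2\tau k_2\omega^4.$$
Hence $|Q|^2(|G|^2-1)\le2\tau k_2\omega^4(1+\|G\|_\infty)$. Under (4), it follows that $|G+M|\le|1+M|$. ∎

## Appendix D: Proof of Theorem 1

Part (i) follows from Lemmas 1 and 2(a).

For part (ii), we first consider any gains (5) with $\delta\le1$. We have $Y=y/(\delta\sigma^2)$. At $\sigma=j\sqrt x$, (6) gives
$$\operatorname{Re}Y=1+\operatorname{Re}\frac gq-\frac{x-\eta}{\delta\sqrt x}\operatorname{Im}\frac gq.$$
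Furthermore,
$$\operatorname{Im}(gq^*)=-\epsilon(3-\epsilon\delta)x^{3/2}(x-\eta_0),\qquad \eta_0:=\frac{1-3\delta}{3-\epsilon\delta}.$$
Expanding $|q|^2+\operatorname{Re}(gq^*)$, we obtain
$$\begin{aligned}|q|^2\operatorname{Re}Y={}&2+(6+\epsilon\delta)x+(18-9\epsilon-3\epsilon\delta)x^2+\epsilon^2x^3\\&+\frac{\epsilon(3-\epsilon\delta)}{\delta}\,x(x-\eta)(x-\eta_0).\end{aligned}\tag{9}$$
The first line on the right is at least $2+6x+6x^2\ge(6+4\sqrt3)x$. The second is at least $-3(\eta-\eta_0)^2x/(4\delta)$. Also, $\operatorname{Re}Y$ tends to $2$ as $x\to0$ and to $3/(\epsilon\delta)$ as $x\to\infty$. Since $51/4<6+4\sqrt3$,
$$(\eta-\eta_0)^2\le17\delta\quad\Longrightarrow\quad Y_0>0.\tag{10}$$

Now take $\epsilon=1$ and $\eta=3-\sqrt{9-4\delta}$, so that the first inequality in (7) holds with equality.

- If $1/150\le\delta\le1/3$, then $\eta,\eta_0\in[0,1/3]$, so $(\eta-\eta_0)^2\le1/9\le17\delta$.
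- If $1/3\le\delta\le1$, then $\eta,\eta_0\in[-1,1]$, so $(\eta-\eta_0)^2\le4\le17\delta$.

In both cases Lemma 3 applies. ∎

## Appendix E: Proof of Theorem 2

(i) Here $\eta=1/3$ and $\delta\le1/3$, so the first inequality in (7) holds. Moreover,
$$0\le\eta-\eta_0=\frac{\delta(9-\epsilon)}{9-3\epsilon\delta}\le\frac{9\delta}8.$$
The claim follows from (10) and Lemma 3.

For (ii), we need an upper bound on the headway.

**Lemma 4.** *Fix $\mu$. If designs $(b_n,r_n,\alpha_n,h_n)$ satisfy (R) and $b_n\to\infty$, then $\limsup_n\eta_n\le\frac23-\frac\epsilon{27}$.*

*Proof.* By (7), $\eta_n\le6\mu$. Suppose that a subsequence converges to $\eta>\frac23-\frac\epsilon{27}$. By (6), the polynomials $qy/\sigma$ converge to
$$N(\sigma)=\epsilon\sigma^5+(2\sigma^2+\eta)q_0.$$
By Lemma 2(c) and Hurwitz's theorem, $N$ has no zero with positive real part. For $x\ge0$,
$$N(j\sqrt x)=(\eta-2x)(1-3x)+j\sqrt x\,\big[\epsilon x^2+3(\eta-2x)\big].$$
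The real part vanishes only at $x=\eta/2$ and $x=1/3$, and the imaginary part is positive at both. Thus this curve avoids the origin and the negative imaginary axis. In particular, $N$ is Hurwitz. But then its argument along the curve increases by $5\pi/2$, so the curve crosses the negative imaginary axis, a contradiction. ∎

(ii) There are finitely many $r$ to consider, so fix one. By Lemma 1, it suffices to exclude a sequence of designs satisfying (R) with $b_n\to\infty$. Along such a sequence, $\gamma_n$ is bounded by (7). By Lemma 4, we may assume that $\gamma_n\to\gamma$ and $\eta_n\to\eta\in[0,2/3)$.

Passing to the limit in Lemma 2(c) gives
$$\operatorname{Re}\frac{q+\frac12r(r+1)\gamma\sigma^2}{\epsilon y}\ge1-\frac r2,\qquad y=\sigma^3+\sigma(\sigma^2+\eta)\frac{q_0}q.$$
By continuity, this holds wherever $\operatorname{Re}\sigma\ge0$ and $y\ne0$.

If $\eta=0$, the fraction is asymptotic to $1/(2\epsilon\sigma^3)$ at the origin. Its real part tends to $-\infty$ along $\arg\sigma=\pi/3$, a contradiction.

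If $\eta>0$, take $\sigma=j\sqrt\eta$. Then $y=\sigma^3$, and the real part equals $1-3\mu/\eta$, whatever the value of $\gamma$. Hence $r\ge6\mu/\eta>9\mu$, again a contradiction. ∎

## Appendix F: Proof of Theorem 3

We use one of the classical Hurwitz inequalities for complex polynomials [11], whose quadratic case is also used in [7]. A short proof is included.

**Lemma 5.** *If a polynomial $1+c_1\sigma+c_2\sigma^2+c_3\sigma^3+\cdots$ has no zero with positive real part, then*
$$(\operatorname{Im}c_2)^2\le\operatorname{Re}c_1\cdot\operatorname{Re}(c_1c_2^*-c_3).$$

*Proof.* Write the polynomial as $\prod_k(1+\nu_k\sigma)$, with $\nu_k=\xi_k+j\zeta_k$ and $\xi_k\ge0$. Let $c_1=\xi+j\zeta$. Then $\operatorname{Im}c_2=\sum_k\xi_k(\zeta-\zeta_k)$. Newton's identity $c_1c_2-c_3=(c_1^3-\sum_k\nu_k^3)/3$ gives
$$\operatorname{Re}(c_1c_2^*-c_3)=\sum_k\xi_k(\zeta-\zeta_k)^2+\frac13\Big(\xi^3-\sum_k\xi_k^3\Big).$$
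The last term is nonnegative, so the Cauchy–Schwarz inequality proves the claim. ∎

Define $\rho=r\epsilon$, $\beta=r\gamma/\epsilon$ and $\phi(z)=\frac1r\sum_{l=1}^rz^l$. Then
$$\frac q\epsilon F=\frac{1-z}\epsilon\,q+zy+\beta\sigma^2\big(1-\phi(z)\big).\tag{11}$$

Suppose that the theorem is false. Then there are $\mu_n\to\infty$ such that, for each $n$, designs with $r\ge2$ that are not exponentially string unstable exist for arbitrarily large $b$. They satisfy (R) by Lemma 1. By Lemma 4 and Theorem 2(ii), we can choose one for each $n$ so that
$$\epsilon\to0,\qquad\delta\to0,\qquad\eta\le2/3,\qquad\rho>9,$$
where the index $n$ is suppressed. In particular, $r\to\infty$. Passing to a subsequence, let
$$\eta\to\eta_\infty\in[0,2/3],\qquad\rho\to\rho_\infty\in[9,\infty],\qquad\beta\to\beta_\infty\in[0,\infty].$$

**Step 1: a bound on the total coupling.** Set $\theta=3\pi/2$, $V=\rho/\theta$ and $z=(1-j\theta/r)^{-1}$. Then $|z|<1$ and $\epsilon z/(1-z)=jV$. By (R) and (11), the polynomial
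$$\frac{q^2F}{1-z}=q^2+jVqy+C\sigma^2q,\qquad C=\beta(\epsilon+jV)\big(1-\phi(z)\big),$$
has no zero with $\operatorname{Re}\sigma>0$.

Since $z^r\to e^{j\theta}=-j$, we have $\phi(z)=j(1-z^r)/\theta\to(-1+j)/\theta$. Therefore
$$C=\beta V\big[\theta^{-1}+j(1+\theta^{-1})+o(1)\big].$$
As $1/5<\theta^{-1}<2/9$, for large $n$ we have $\operatorname{Im}C\ge\frac65\beta V$ and $\operatorname{Re}C\le\frac29\beta V$.

By (6), the polynomial has constant term one, and
$$c_1=6+jV\eta,\qquad c_2=15+jV(3\eta+2\delta)+C,\qquad\operatorname{Re}c_3=18+2\epsilon+3\operatorname{Re}C.$$
With $I=\operatorname{Im}c_2$, Lemma 5 gives $I^2\le432+18\operatorname{Re}C+6V\eta I$, and hence
$$(I-3V\eta)^2\le432+4\beta V+9V^2\eta^2.$$
Now $I-3V\eta\ge\operatorname{Im}C\ge\frac65\beta V$ and $\eta\le2/3$. It follows that
$$\frac{36}{25}\beta^2\le\frac{432}{V^2}+\frac{4\beta}V+4.$$
Since $V>1$, the limit $\beta_\infty$ is finite. If $\rho_\infty=\infty$, then moreover $\beta_\infty\le5/3$.

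**Step 2: the limiting root condition.** Fix $\sigma$ with $\operatorname{Re}\sigma\ge0$, and put $z=e^{-\epsilon w}$ with $\operatorname{Re}w>0$. Since $q_0(\sigma)\ne0$, the right side of (11) converges, locally uniformly in $w$, to
$$f(w,\sigma)=wq_0+2\sigma^3+\eta_\infty\sigma+\beta_\infty\sigma^2\left(1-\frac{1-e^{-\rho_\infty w}}{\rho_\infty w}\right).$$
The last fraction is read as zero if $\rho_\infty=\infty$. The function $f(\cdot,\sigma)$ is not identically zero, because it is unbounded as $w\to+\infty$. By (R) and Hurwitz's theorem,
$$f(w,\sigma)\ne0\quad\text{whenever }\operatorname{Re}w>0,\ \operatorname{Re}\sigma\ge0.\tag{12}$$

**Step 3: the case $\rho_\infty=\infty$.** The zero of $f$ is
$$w=-\frac{2\sigma^3+\beta_\infty\sigma^2+\eta_\infty\sigma}{q_0}=-\frac23\sigma+\frac{2-\beta_\infty}3+O(1/|\sigma|).$$
Since $\beta_\infty\le5/3$, it has positive real part for large imaginary $\sigma$. This contradicts (12).

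**Step 4: the case $\rho_\infty<\infty$.** Now $f$ is entire. It vanishes at $(0,\sigma_0)$, where $\sigma_0=j\sqrt{\eta_\infty/2}$, and
$$\partial_wf(0,\sigma_0)=1+3\sigma_0+(3+\beta_\infty\rho_\infty/2)\sigma_0^2.$$
This number equals one if $\eta_\infty=0$ and is nonreal otherwise. Hence $f$ has an analytic root $w(\sigma)$ with $w(\sigma_0)=0$.

If $\eta_\infty=0$, then $w(\sigma)\sim-2\sigma^3$, which has positive real part for small $\sigma$ with $\arg\sigma=\pi/3$.

If $\eta_\infty>0$, then $w'(\sigma_0)=2\eta_\infty/\partial_wf(0,\sigma_0)$ is nonreal. Thus $\operatorname{Re}w$ changes sign as $\sigma$ passes through $\sigma_0$ along the imaginary axis.

Both cases contradict (12). ∎
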